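# LIMITS TO THE UNIFORM CONSISTENCY OF INFINITE ORDER CROSS-VALIDATED LOCAL POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall & Racine (2015) proposed choosing both the degree and the bandwidth of a local polynomial regression by cross-validation. We determine how far the uniform consistency of this method extends when the design has a positive Lipschitz density on an interval and the search covers all pairs with at most $n^{1-\eta}$ effective parameters, where $0<\eta<\frac12$. For normal errors and the uniform, Epanechnikov, biweight and related kernels, the estimator is uniformly consistent for every function of Hölder smoothness $\beta$ if and only if $\beta>\frac12$. If the degree is capped at $n^{o(1)}$, any $\beta>0$ suffices. Our counterexamples also cover the normal kernel. For each non-integer $\beta\ge\frac12$ there is a function of smoothness $\beta$ whose error at an end point is at least of order $n^{-(2\beta-1)/(4\beta+2)}$. For a function only logarithmically rougher than $\beta=\frac12$, the estimate diverges like a power of $n$ at an end point near which the function is identically zero. That function can be chosen so that every degree and bandwidth within a prescribed factor of the smallest average squared error gives a fit that diverges in the uniform norm.

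*Key words and phrases.* Boundary Effects, Lower Bounds, Model Selection, Uniform Convergence.

## 1. Introduction

A local polynomial estimator has two tuning parameters, a degree and a bandwidth. Hall & Racine (2015) suggested selecting them together by delete-one cross-validation, so that the data can choose anything from a local average to a global polynomial. For regression functions satisfying $\sup|g^{(j)}|\le B_6B_7^j$ for all $j$, their Theorem 3.1 gives squared errors of order $n^{-1+o(1)}$ under suitable deterministic tuning. Their Theorem 3.2 shows that the criterion tracks average squared error over a set of pairs whose degrees are $o(\log n)$. Uniform consistency is among the properties announced in their abstract, although neither theorem bounds the maximal error of the cross-validated fit. This raises the question of how much smoothness is needed, and whether the restriction on the degree is only technical.

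High degrees are known to behave badly at boundaries. Gelman & Imbens (2019) advise against them in regression discontinuity designs, while Pei, Lee, Card & Weber (2022) argue for letting the data select the local order. Newey (1997), Belloni, Chernozhukov, Chetverikov & Kato (2015) and Chen & Christensen (2015) give uniform upper bounds for series estimators of deterministic order. The Lebesgue constant of a Legendre series of degree $p$ has order $p^{1/2}$ (Gronwall 1913). Polynomial fits to $n$ evenly spread points become unstable beyond degree $n^{1/2}$; see Coppersmith & Rivlin (1992), Rakhmanov (2007) and Adcock, Platte & Shadrin (2019), and, for random points, Cohen, Davenport & Leviatan (2013) and Xu & Zhang (2024). These results do not say whether cross-validation will ever select an unstable fit. One might expect that it will not, since it penalises high leverage heavily and has rate-optimal fits of low degree at its disposal.

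We show that it can be forced to do so. For normal errors and the compactly supported kernels of Hall and Racine, uniform consistency holds throughout a Hölder class precisely when the smoothness exceeds $\frac12$. Just below that level the estimate can diverge polynomially, and no better estimate of average squared error would prevent divergence. We know of no earlier lower bound of this kind for a cross-validated degree and bandwidth. Section 2 defines the procedure, section 3 states the results, and section 4 concludes. Proofs are in the appendices.

## 2. Methodology

**2.1. Model.** We observe
$$Y_i=g(X_i)+\epsilon_i,\qquad 1\le i\le n. \tag{2.1}$$
Throughout, the $X_i$ are independent with a density $f$ that is Lipschitz and strictly positive on $\mathcal I=[0,1]$ and zero elsewhere. Its minimum and maximum on $\mathcal I$ are $f_-$ and $f_+$. The errors are independent and identically distributed, independent of the design, and sub-Gaussian, with mean zero and variance $\sigma^2>0$. We write $\mathcal C^\beta$ for the Hölder class of smoothness $\beta$ on $\mathcal I$.

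**2.2. The estimator.** The kernel $K$ is either the normal kernel $\exp(-u^2/2)$, or
$$K_s(u)=(1-u^2)^s\,1\{|u|\le1\}$$
for an integer $s\ge0$. Normalising constants play no role. For $0<h\le\infty$, the estimate $\hat g_{h,p}(x)$ is the value at $x$ of the polynomial $q$ of degree at most $p$ that minimises $\sum_j\{Y_j-q(X_j)\}^2K\{(X_j-x)/h\}$. Taking $h=\infty$ gives global least squares. Put
$$m=p+1,\qquad H=\begin{cases}\min(1,h)&\text{for }K_s,\\ \min(1,hm^{1/2})&\text{for the normal kernel,}\end{cases}\qquad D=m/H. \tag{2.2}$$
Up to constant factors, $H$ is the width of the region used in each fit and $D$ is the effective number of parameters.

**2.3. Cross-validation.** Let $\hat g_{-i}$ be $\hat g_{h,p}$ computed without the $i$th observation, and define
$$\mathrm{CV}(h,p)=\frac1n\sum_i\{Y_i-\hat g_{-i}(X_i)\}^2,\qquad \mathrm{ASE}(h,p)=\frac1n\sum_i\{\hat g_{h,p}(X_i)-g(X_i)\}^2 .$$
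Fix $\eta\in(0,\frac12)$. The search set is
$$\mathcal S=\{(h,p):0<h\le\infty,\ p\ge0,\ D\le n^{1-\eta}\}. \tag{2.3}$$
It excludes only fits that are close to interpolation. For $\eta\le\frac13$ and large $n$, it contains the set treated by Hall and Racine.

With probability tending to one, all these fits are well defined and CV attains its minimum on $\mathcal S$, being continuous in $h$ or, for $K_0$, a right-continuous step function. Let $(\hat h,\hat p)$ be the minimiser, with ties resolved by taking the smallest $p$ and then the smallest $h$. We write $\hat g_{\rm CV}$ for the resulting estimator, and $\hat m,\hat H,\hat D$ for the quantities at (2.2).

## 3. Theoretical Properties

**3.1. Overview.** Section 3.2 gives sufficient conditions for uniform consistency. Section 3.3 constructs the examples, and section 3.4 states the lower bounds they yield. Sections 3.5 and 3.6 relate the results and outline the proofs.

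**3.2. Uniform consistency.**

**Theorem 3.1.** *Let $K=K_s$ and $g\in\mathcal C^\beta$.*

*(a) If $\beta>\frac12$, then $\sup_{\mathcal I}|\hat g_{\rm CV}-g|=O_p(n^{-\kappa})$ for some $\kappa>0$.*

*(b) If the search is confined to pairs in $\mathcal S$ with $p\le\bar p_n$, for a deterministic sequence $0\le\bar p_n\le n^{o(1)}$, then the same conclusion holds for every $\beta>0$.*

**3.3. Functions that attract high degrees.** Let $\psi$ be infinitely differentiable and supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[\frac14,\frac34]$. For $\delta=2^{-j_0}$ with $j_0\ge4$, and signs $\xi_{jk}=\pm1$, define
$$g=\sum_{j\ge j_0}g_j,\qquad g_j(x)=\omega(2^{-j})\sum_{2^j\delta\le k<2^{j+1}\delta}\xi_{jk}\,\psi(2^jx-k). \tag{3.1}$$
This function vanishes outside $[\delta,2\delta]$, and $\sup|g_j^{(r)}|\le C_r2^{jr}\omega(2^{-j})$ for every $r$. It follows that $g\in\mathcal C^\beta$ if $\omega(t)=t^\beta$ and $\beta$ is not an integer. If
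$$\omega(t)=\{t\log(1/t)\}^{1/2}, \tag{3.2}$$
then $g$ has modulus of continuity $O(\omega)$, and lies in $\mathcal C^\beta$ for every $\beta<\frac12$. Below, "almost every choice of signs" refers to independent fair signs. Once chosen, $g$ is fixed and does not depend on $n$.

The idea is as follows. A fit of low degree uses the same bandwidth everywhere, so it needs of order $2^j$ parameters to follow the bumps at level $j$. Polynomials have finer resolution near the ends of an interval (Ditzian & Totik 1987), and a global polynomial needs only of order $2^j\delta^{1/2}$. For small $\delta$, this saving decides the contest. The price is a large variance very close to both end points, which the criterion barely notices.

**3.4. Lower bounds.** Put $\rho_n=n^{-(2\beta-1)/(4\beta+2)}$.

**Theorem 3.2.** *Let the errors be normal, and let $K$ be $K_s$ or the normal kernel. Define $g$ by (3.1) with $\omega(t)=t^\beta$, where $\beta\ge\frac12$ is not an integer. If $\delta$ is sufficiently small, then the following hold for almost every choice of signs.*

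*(a) For some $c,C>0$, with probability tending to one, $cn^{1/(2\beta+1)}\le\hat p\le Cn^{1/(2\beta+1)}$ and $\hat H\ge c$.*

*(b) We have*
$$\lim_{t\downarrow0}\ \limsup_{n\to\infty}P\{|\hat g_{\rm CV}(1)-g(1)|\le t\rho_n\}=0 .$$

*(c) If $K=K_s$ and $\beta>\frac12$, then $\sup_{\mathcal I}|\hat g_{\rm CV}-g|=O_p\{\rho_n(\log n)^C\}$ for some $C$.*

**Theorem 3.3.** *Let the errors be normal, let $K$ be $K_s$ or the normal kernel, and fix $M\ge1$. Define $g$ by (3.1) and (3.2). If $\delta$ is sufficiently small, then for almost every choice of signs there are $c,C,\kappa>0$ such that the following hold with probability tending to one.*

*(a) We have $c(n\log n)^{1/2}\le\hat p\le C(n\log n)^{1/2}$ and $|\hat g_{\rm CV}(1)|\ge n^\kappa$.*

*(b) Every $(h,p)\in\mathcal S$ with $\mathrm{ASE}(h,p)\le M\inf_{\mathcal S}\mathrm{ASE}$ satisfies*
$$\sup_{1-n^{-1}\le x\le1}|\hat g_{h,p}(x)|\ge n^\kappa .$$

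**3.5. Relationship between the theorems.** Since $\rho_n=1$ when $\beta=\frac12$, Theorems 3.1 and 3.2 give the following.

**Corollary 3.4.** *For normal errors and $K=K_s$, we have $\sup_{\mathcal I}|\hat g_{\rm CV}-g|\to0$ in probability for every $g\in\mathcal C^\beta$ if and only if $\beta>\frac12$.*

A polynomial loss remains above the threshold. The optimal pointwise rate over $\mathcal C^\beta$ is $n^{-\beta/(2\beta+1)}$ (Stone 1980), and $\rho_n$ exceeds it by the factor $n^{1/(4\beta+2)}$. Theorem 3.1(b) shows that the inconsistency is caused by the search over degrees. Theorem 3.3(b) shows that cross-validation is not misjudging its target, since an oracle that knew $g$ and minimised ASE would also produce a divergent curve.

**3.6. Proofs of the theorems.** Appendix A compares CV with squared error over all of $\mathcal S$. The comparison is in the tradition of Li (1987), but here it must cover exponentially ill-conditioned fits, and it uses no bound on the operator norm of the smoother. Appendix B proves Theorem 3.1, by way of a version of Gronwall's bound for random local polynomial weights. Appendix C proves the lower bounds. It first shows that all competitive degrees exceed some $p_0$. Among such degrees CV is unchanged when a polynomial of degree $p_0$ is added to the data. Hence the selected fit contains the global degree-$p_0$ fit to the noise as an independent summand.

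## 4. Concluding Remarks

For normal errors and the kernels $K_s$, uniform consistency of the Hall–Racine method on the set (2.3) extends from very smooth functions down to, but not including, Hölder smoothness $\frac12$. A slowly growing cap on the degree removes this barrier. By Theorem 3.3(b), the cap can cost an arbitrarily large constant factor in average squared error.

Two questions remain open. We have proved the lower bounds, but not Theorem 3.1, for the normal kernel. Also, for $K_s$ and $\beta>\frac12$ the rate $\rho_n$ is exact up to logarithms for our examples, but we have not shown that no function in $\mathcal C^\beta$ does worse.

## Appendix A. Bounds for the Cross-Validation Criterion

**Conventions and standard tools.** We take $n$ large, and write "whp" for "with probability tending to one". Positive constants $c,C$ may change from line to line. A quantity is $\tilde O(a)$ if its absolute value is at most $a(\log n)^C$, uniformly in the parameters under discussion. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|q\|_J=\sup_J|q|$. Put $\mathbf g=(g(X_i))$. In this appendix $g$ is any bounded function, and $c,C$ do not depend on it.

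In all the appendices we round $H$ down to a power of $\frac12$ and redefine $D=m/H$ accordingly. This changes each by a factor less than 2. Thus $H\le h$, and $h<2H$ if $H<1$. For the normal kernel the same holds with $hm^{1/2}$ in place of $h$.

Put $\ell=(\log n)^2/n$. By binomial tail bounds, whp every interval $J\subseteq\mathcal I$ of length $|J|\ge\ell$ contains between $cn|J|$ and $Cn|J|$ design points, and $\max|\epsilon_i|\le\log n$. We work on these events.

We use three classical inequalities (see DeVore & Lorentz 1993). The Markov brothers' inequality implies, for $q$ of degree at most $k$, that
$$\|q^{(r)}\|_J\le(2k^2/|J|)^r\,\|q\|_J/r!. \tag{A.1}$$
In particular, $|q|\ge\frac12\|q\|_J$ on a subinterval of length $|J|/\{4(k+1)^2\}$. Bernstein's inequality states that $\|t'\|_\infty\le k\|t\|_\infty$ for trigonometric polynomials of degree $k$. Jackson's theorem states that a periodic function $F$ is within $C_rk^{-r}\|F^{(r)}\|_\infty$ of such a polynomial. Its algebraic form states that, for $g\in\mathcal C^\beta$ and $m\ge\beta$, some polynomial of degree less than $m$ is within $O\{(|J|/m)^\beta\}$ of $g$ on $J$.

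Finally, let $\zeta$ be the error vector or a vector of independent fair signs, with coordinate variance $\sigma_\zeta^2$. Let the vector $u$ and the matrix $F$ be independent of $\zeta$. The sub-Gaussian and Hanson–Wright inequalities (Rudelson & Vershynin 2013) give
$$|u^{\rm T}\zeta|\le(\log n)^2\|u\|,\qquad |\zeta^{\rm T}F\zeta-\sigma_\zeta^2\operatorname{tr}F|\le(\log n)^2\|F\|_F, \tag{A.2}$$
except with probability $4\exp\{-c(\log n)^2\}$. Hence (A.2) may be used for polynomially many $u$ and $F$ at once.

**Step 1: The weights.** Fix $x$ and put $v_j=K\{(X_j-x)/h\}\le1$. Let $R_x$ be the polynomial of degree at most $p$ such that $\sum_jv_jR_x(X_j)q(X_j)=q(x)$ for all $q$ of degree at most $p$. Then $\hat g_{h,p}(x)=\sum_jw_jY_j$, where $w_j=v_jR_x(X_j)$, and
$$\|w\|^2\le\Lambda(x):=R_x(x)=\sum_jv_jR_x(X_j)^2=\sup_q\frac{q(x)^2}{\sum_jv_jq(X_j)^2}.$$
Let primes refer to a bandwidth $h'>h$, so that $v_j'\ge v_j$. Summing over $j$ with $v_j'>0$, and using $\sum_jw_jR'_x(X_j)=\Lambda'(x)$, we obtain
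$$\|w-w'\|^2\le\sum_j\frac{(w_j-w_j')^2}{v_j'}=\sum_j\frac{w_j^2}{v_j'}-\Lambda'(x)\le\Lambda(x)-\Lambda'(x). \tag{A.3}$$
This step and the next remain valid if one observation is deleted.

**Step 2: Bound for $\Lambda$.** Put $d(x)=\min(x,1-x)$ and
$$\lambda(x)=Hm^{-2}+m^{-1}[H\min\{H,d(x)\}]^{1/2}.$$
We prove the following bound, which is of the type obtained by Rakhmanov (2007) for regular grids:
$$\Lambda(x)\le C/\{n\lambda(x)\}\qquad\text{whenever }\lambda(x)\ge\ell\log n. \tag{A.4}$$

By symmetry take $x\le\frac12$, and let $W=\{y\in\mathcal I:|y-x|\le H/2\}$. For each $q$ of degree at most $p$ there is a polynomial $P$ with
$$\deg P\le3m,\qquad P(x)=q(x),\qquad P(y)^2\le CK\{(y-x)/h\}\,q(y)^2\quad\text{on }W. \tag{A.5}$$
For $K_s$ take $P=q$. For the normal kernel, multiply $q$ by the Taylor polynomial of degree $m$ for $e^{-z}$, where $z=(y-x)^2/(4h^2)\le m/16$. The Taylor error is at most $(e/16)^{m+1}\le e^{-z}$, which gives (A.5).

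It now suffices to find a subinterval of $W$, of length at least $c\lambda(x)$, on which $|P|\ge\frac12|P(x)|$. If $x\le Hm^{-2}$, then (A.1) provides one. Otherwise put $d_0=\min(x,H/2)$. Let $L$ be the largest positive integer with $d_0\cot^2\{\pi/(4L)\}\le H/2$, and put $d_1=d_0/\sin^2\{\pi/(4L)\}$. Then $L\asymp(H/d_0)^{1/2}\le Cm$ and $d_1\asymp H$. The map
$$y(\vartheta)=x-d_0+d_1\sin^2(\vartheta/2)$$
takes $[0,\pi]$ into $W$, and takes $\pi/(2L)$ to $x$. With $k=\lceil3m/L\rceil$, define
$$t(\vartheta)=P\{y(\vartheta)\}\sin^k(L\vartheta).$$
This trigonometric polynomial has degree at most $2kL\le Cm$, and $\|t\|_\infty\ge|P(x)|$. It has zeros of order at least $k$ at $0$ and $\pi$. Taylor's formula and Bernstein's inequality give
$$|t(\vartheta)|\le\|t\|_\infty(2kL|\vartheta|)^k/k!\le\|t\|_\infty(2eL|\vartheta|)^k,$$
and similarly at $\pi$. So the even function $|t|$ attains its maximum at a point of $[0,\pi]$ at distance at least $1/(2eL)$ from both ends. Move from that point a distance $1/(4kL)$ in the direction of $\pi/2$. On the arc traversed, $|P(y(\vartheta))|\ge|t(\vartheta)|\ge\frac12|P(x)|$ by Bernstein's inequality, and $y'(\vartheta)\ge cH/L$. The image of the arc has length at least $cH/(Lm)\ge c\lambda(x)$. This proves (A.4).

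**Step 3: Reduction to finitely many bandwidths.** Put $a=\ell+mD(\ell\log n)^2$ and $G=\{i:d(X_i)\ge a\}$. Uniformly on $\mathcal S$, we have $a\to0$, $\lambda(X_i)\ge\ell\log n$ for $i\in G$, and
$$n-|G|=\tilde O(1+mD/n)=\tilde O(1+Dn^{-\eta}). \tag{A.6}$$

Let $A$ be the $n\times n$ matrix whose $i$th row contains the weights of $\hat g_{-i}(X_i)$ if $i\in G$, and is zero otherwise. Let $\Lambda_i$ be the corresponding value of $\Lambda$. Let $\mathbf e$ have entries $g(X_i)-\hat g_{-i}(X_i)$ on $G$ and zero elsewhere, so that $\mathbf e=\mathbf b-A\epsilon$ with $\mathbf b$ free of the errors. We call this the *delete-one version*. The *full version* uses $\hat g_{h,p}$ in place of $\hat g_{-i}$.

We have $1/\lambda(x)\le D\,d(x)^{-1/2}$, and $\sum_Gd(X_i)^{-1/2}\le Cn$ by counting points in dyadic intervals. So, for both versions, (A.4) gives
$$\max_G\Lambda_i\le C(\log n)^{-3},\qquad\|A\|_F^2\le\sum_G\Lambda_i\le CD. \tag{A.7}$$

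Divide $\mathcal S$ into the $O(n\log n)$ classes on which $p$ and $H$, and therefore $D$ and $G$, are constant. Within a class, (A.3) bounds $\|A-A'\|_F^2$ by the change in $\sum_G\Lambda_i$, a quantity lying in $[0,n]$. Hence the matrices $A$ have an $n^{-10}$-net of polynomial size, determined by the design. We apply (A.2) on this net. Because the data are $O(\log n)$, passing to a nearest net point changes each expression below by $o(n^{-1})$. The resulting bounds therefore hold whp simultaneously on $\mathcal S$.

**Step 4: Lower bound for the error.** We show that whp, for both versions,
$$D\le C\|\mathbf e\|^2+\tilde O(1). \tag{A.8}$$
For odd $k$, let $\chi_k(u)=\sin(k\arcsin u)/(ku)$. This is an even polynomial of degree $k-1$, with
$$\chi_k(0)=1,\qquad|\chi_k(u)|\le\min\{1,1/(k|u|)\}\ \ (|u|\le1),\qquad|\chi_k(u)|\le(2|u|)^k\ \ (|u|\ge1). \tag{A.9}$$
Take $k$ to be the largest odd integer not exceeding $m$. For a constant $\Gamma\ge2$, put $u_{ij}=(X_j-X_i)/(\Gamma H)$, and define the matrix $T$ by
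$$T_{ij}=(D/n)\,\chi_k(u_{ij})\,1\{i\in G,\ |u_{ij}|\le1\}.$$
Then $|T_{ij}|\le(D/n)\min\{1,2\Gamma/(D|X_i-X_j|)\}$. Since $1/D\ge\ell$, the absolute row and column sums are at most $C\log n$, and the squares in each row sum to at most $CD/n$. Thus $\|T\|\le C\log n$ and $\|T\|_F^2\le CD$.

For $i\in G$, reproduction of polynomials gives $\sum_jA_{ij}\chi_k(u_{ij})=1$. Terms with $|u_{ij}|>1$ contribute only for the normal kernel with $H<1$, and then $v_j\le\exp(-m\Gamma^2u_{ij}^2/8)$. By the Cauchy–Schwarz inequality and $\Lambda_i\le Cm^2/(nH)$, the square of their total is at most
$$\Lambda_i\sum_{j:|u_{ij}|>1}v_j\chi_k(u_{ij})^2\le C\Gamma m^2\sum_{l\ge1}\{4(l+1)^2e^{-\Gamma^2l^2/8}\}^m.$$
Here $C$ does not depend on $\Gamma$. Fix $\Gamma$ so large that the right-hand side is at most $\frac14$ for every $m$. Then $\operatorname{tr}(A^{\rm T}T)\ge D|G|/(2n)\ge D/4$.

By (A.2) and (A.7), $\|A\epsilon\|=\tilde O(D^{1/2})$, and so $\|\mathbf b\|\le\|\mathbf e\|+\tilde O(D^{1/2})$. Further applications of (A.2) give
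$$(A\epsilon)^{\rm T}T\epsilon\ge\sigma^2D/4-\tilde O(D^{1/2}),\qquad\mathbf b^{\rm T}T\epsilon=\tilde O(\|\mathbf e\|+D^{1/2}),\qquad\|T\epsilon\|^2\le CD+\tilde O(1).$$
Substituting $A\epsilon=\mathbf b-\mathbf e$ yields $D\le CD^{1/2}\|\mathbf e\|+\tilde O(\|\mathbf e\|+D^{1/2})$, which implies (A.8).

**Step 5: The criterion.** Put $\Delta(h,p)=n\,\mathrm{CV}(h,p)-\|\epsilon\|^2$, and use the delete-one version. As $A$ has zero diagonal, (A.2) gives $\epsilon^{\rm T}\mathbf e=\tilde O(\|\mathbf e\|+D^{1/2})$. Therefore
$$\Delta=\|\mathbf e\|^2+\tilde O(\|\mathbf e\|+D^{1/2})+\sum_{i\notin G}[\{Y_i-\hat g_{-i}(X_i)\}^2-\epsilon_i^2]. \tag{A.10}$$
The last sum is at least $-\tilde O(1+Dn^{-\eta})$, by (A.6). Using (A.8), we conclude that whp, on all of $\mathcal S$,
$$\|\mathbf e\|^2+D\le C\Delta(h,p)+\tilde O(1). \tag{A.11}$$

**Step 6: Global fits.** Take $h=\infty$ and $m=N$, where $n^c\le N\le(n\log n)^{1/2}$. Then $D=N$ and $n-|G|=\tilde O(1)$. Let $S$ be the hat matrix, an orthogonal projection of rank $N$, and put $B=\|\mathbf g-S\mathbf g\|^2$. By (A.2), whp
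$$n\,\mathrm{ASE}(\infty,N-1)=\|\mathbf g-SY\|^2\le B+CN. \tag{A.12}$$
The usual deletion formula is $Y_i-\hat g_{-i}(X_i)=(1+\Lambda_i)(Y-SY)_i$, where the delete-one quantity $\Lambda_i$ is now defined for every $i$. Hence $\mathbf e_i=(1+\Lambda_i)(\mathbf g-SY)_i+\Lambda_i\epsilon_i$ on $G$, and (A.7) gives $\|\mathbf e\|^2\le C(B+N)$. By (A.10),
$$\Delta(\infty,N-1)\le C(B+N)+\sum_{i\notin G}(1+\Lambda_i)^2(Y-SY)_i^2. \tag{A.13}$$
If $N\le n^{1/2-c}$, then (A.4) gives $\Lambda_i\le1$ for all $i$. In that case (A.12) shows that the last sum is also at most $C(B+N)$.

## Appendix B. Proof of Theorem 3.1

Here $K=K_s$. Fix $\kappa_0\in(0,\frac12]$. Steps 1–4 concern pairs in $\mathcal S$ with $mD\le n^{1-\kappa_0}$, for which (A.4) holds at every $x$. The window $J_x=[x-h,x+h]\cap\mathcal I$ has length between $H$ and $4H$.

**Step 1: Orthogonal polynomials of the design.** Let $J\subseteq\mathcal I$ have end points in $n^{-3}\mathbb Z$, put $n_J=n|J|$, and suppose that $(k+1)^2\le n^{-\kappa_0/2}n_J$. Let $\hat\pi_0,\hat\pi_1,\dots$ be the orthonormal polynomials for counting measure on the design points in $J$. We show that whp, for all such $J$ and $k$,
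$$\|\hat\pi_k\|_J^2\le C(k+1)/n_J. \tag{B.1}$$

Let $\pi_l$ be the orthonormal polynomials for $nf(y)\,dy$ on $J$, and let $u\in[-1,1]$ be the rescaled coordinate. Korous's theorem (Szegő 1975, Theorem 7.1.3) states that the $l$th orthonormal polynomial for a positive Lipschitz weight on $[-1,1]$ is bounded pointwise by $C(|p_l|+|p_{l-1}|)$. Here $p_l$ is the orthonormal Legendre polynomial, $p_{-1}=0$, and $C$ depends only on the lower bound and Lipschitz constant of the weight. The standard Legendre bounds (Szegő 1975, section 7.3) then give
$$\pi_l^2\le Cn_J^{-1}\min\{l+1,(1-u^2)^{-1/2}\}.$$

Consider the Gram matrix with entries $\sum_{X_j\in J}\pi_l(X_j)\pi_{l'}(X_j)$, for $l,l'\le k$. Its mean is the identity. Each entry has summands bounded by $Cn_J^{-1/2}$, and variance at most $Cn_J^{-1}\log n$. By Bernstein's probability inequality, whp all entries of all these matrices are within $\tilde O(n_J^{-1/2})$ of their means. In particular, each matrix is within $o(1)$ of the identity in operator norm.

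Orthogonalising, we find that $\hat\pi_k$ is a multiple, bounded by 2 in absolute value, of $\pi_k-\sum_{l<k}c_l\pi_l$, where $\sum c_l^2=\tilde O(k/n_J)$. Since
$$\Big\|\sum_{l<k}c_l\pi_l\Big\|_J^2\le Ck^2n_J^{-1}\sum_{l<k}c_l^2=o\{(k+1)/n_J\},$$
(B.1) follows.

Whp no two design points are within $n^{-3}$ of each other, and none lies on the grid. Each $J_x$ then has the same design points as a grid interval $J$ whose end points are within $n^{-3}$ of its own. By (A.1), applied on $J\cup J_x$, this displacement changes the suprema of our polynomials by a factor at most 2. So (B.1) holds on $J_x$ for all $k\le p+1+2s$.

**Step 2: The sum of absolute weights.** We show that, uniformly in $x$,
$$\sum_j|w_j|\le C(m\log n)^{1/2}. \tag{B.2}$$
Let $\phi_l$ be the orthonormal polynomials for the weights $v_j$, and put $v(y)=\{1-(y-x)^2/h^2\}^s$. As in Christoffel's formula, $v\phi_l$ has degree at most $l+2s$ and is orthogonal, for counting measure on $J_x$, to all polynomials of degree less than $l$. Its norm for that measure is at most 1. Hence, for $l=p$ and $l=p+1$,
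$$\phi_l(x)^2=(v\phi_l)(x)^2\le\sum_{k=l}^{l+2s}\hat\pi_k(x)^2\le Cm/(nH).$$
The Christoffel–Darboux formula is $(y-x)R_x(y)=a_p\{\phi_{p+1}(y)\phi_p(x)-\phi_p(y)\phi_{p+1}(x)\}$, where $|a_p|\le|J_x|$. Taking the weighted inner product with $R_x$ gives
$$\Big|\sum_jv_j(X_j-x)R_x(X_j)^2\Big|=|a_p\phi_p(x)\phi_{p+1}(x)|\le Cm/n.$$

By symmetry take $x\le\frac12$. If $x\le H$, then (A.4) gives $(x+Hm^{-2})\Lambda(x)\le Cm/n$. Therefore
$$\Big(\sum_j|w_j|\Big)^2\le\sum_jv_j(X_j+Hm^{-2})R_x(X_j)^2\cdot\sum_j\frac1{X_j+Hm^{-2}}\le\frac{Cm}n\cdot Cn\log n.$$
If $x>H$, then $(\sum|w_j|)^2\le CnH\Lambda(x)\le Cm$. This proves (B.2).

**Step 3: A uniform error bound.** Put $\zeta_l=\sum_{X_j\in J_x}\hat\pi_l(X_j)\epsilon_j$. Expanding $vR_x$ in the basis $\hat\pi_l$ gives
$$\sum_jw_j\epsilon_j=\sum_{l\le p}\hat\pi_l(x)\zeta_l+\sum_{l=p+1}^{p+2s}c_l\zeta_l,\qquad\sum c_l^2\le\|w\|^2\le CmD/n.$$
There are polynomially many grid intervals, so (A.2) makes every $\zeta_l$ equal to $\tilde O(1)$. For a given grid interval the first sum is a polynomial in $x$. By (A.2) and (B.1) it is $\tilde O\{(mD/n)^{1/2}\}$ at the grid points, and by (A.1) this bound extends to the whole window.

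The bias is bounded using (B.2), reproduction of polynomials and Jackson's theorem. Thus whp, for all our pairs with $m\ge\beta$,
$$\|\hat g_{h,p}-g\|_{\mathcal I}=\tilde O\{m^{1/2}D^{-\beta}+(mD/n)^{1/2}\}. \tag{B.3}$$

**Step 4: Fits with few parameters.** For the rest of this appendix we may assume $\beta\le1$. Put $\kappa_1=\kappa_0/\{12(s+1)\}$ and $r=n^{-\kappa_0/2}$. Suppose that $D\le n^{\kappa_1}$ and that the delete-one error satisfies $\|\mathbf e\|^2\le n^{1-\kappa_0}$. Every $x$ has at least $cnr$ points $X_i$, with $i\in G$, within distance $r$. One of them has $\mathbf e_i^2\le Cr$.

Let $P$ be the polynomial fitted at this $X_i$ without the $i$th observation, and let $v_j'$ be its kernel weights, with $v'_i=0$. Then $\sum_j|v_j-v_j'|\le Cnr$, and the normal equations for $P$ give
$$\hat g_{h,p}(x)-P(x)=\sum_j(v_j-v_j')R_x(X_j)\{Y_j-P(X_j)\}. \tag{B.4}$$

Let $J=J_x\cup J_{X_i}$. By (A.1), any $q$ of degree at most $p$ satisfies $|q|\ge\frac12\|q\|_J$ on a subinterval of length $cHm^{-2}$. Since $r=o(Hm^{-2})$, both kernels are at least $cm^{-2s}$ on the middle third of that subinterval. Hence
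$$\|q\|_J^2\le(\Omega/n)\sum_jv_jq(X_j)^2,\qquad\Omega=CD^{2s+2},$$
and likewise with $v_j'$. It follows that $\|R_x\|_J\le\Omega/n$ and $\|P\|_J=\tilde O(\Omega^{1/2})$. So (B.4) is $\tilde O(r\Omega^{3/2})$, and by (A.1) so is $P(x)-P(X_i)$. Therefore
$$\|\hat g_{h,p}-g\|_{\mathcal I}=\tilde O(rD^{3s+3}+r^{1/2}+r^\beta)=\tilde O(n^{-\kappa_0/4}+n^{-\beta\kappa_0/2}). \tag{B.5}$$

**Step 5: Conclusion.** In case (a), take $N=\lceil n^{1/(2\beta+1)}\rceil\le n^{1/2-c}$. Jackson's theorem gives $B=O(N)$, so (A.13) and (A.11) give $\|\mathbf e\|^2+\hat D=O(N)$ whp at the selected pair.

In case (b), compare with $p=0$ and $h=n^{-1/2}$. The delete-one errors of this local average are uniformly $\tilde O(n^{-\beta/2}+n^{-1/4})$. Its value of $\Delta$ is thus $\tilde O(n^{1-\beta/2}+n^{3/4})$, and by (A.11) so is $\|\mathbf e\|^2+\hat D$ at the selected pair.

We have $\hat m\le\hat D$ in case (a), and $\hat m\le n^{o(1)}$ in case (b). In both cases, therefore, $\hat m\hat D+\|\mathbf e\|^2\le n^{1-\kappa_0}$ whp for some $\kappa_0\in(0,\frac12]$. If $\hat D\le n^{\kappa_1}$, apply (B.5). Otherwise apply (B.3), whose first term is at most $n^{-\kappa_1(\beta-1/2)}$ in case (a) and $n^{-\kappa_1\beta+o(1)}$ in case (b). ∎

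## Appendix C. Proofs of Theorems 3.2 and 3.3

Write $\omega_j=\omega(2^{-j})$. Let $N$ be the least positive integer with $n\delta\,\omega(\delta^{1/2}/N)^2\le N$. The two sides are then asymptotically equal, and in the respective theorems
$$N\sim(n\delta^{1+\beta})^{1/(2\beta+1)},\qquad N\sim\delta^{3/4}(\tfrac12n\log n)^{1/2}.$$
In either case $(\infty,N-1)\in\mathcal S$.

In Steps 2 and 3 we treat the signs as random, and $c,C$ do not depend on $\delta$, although the required size of $n$ may. On an event that involves only the design and has probability tending to one, the bounds used there fail with probability $O(n^{-2})$. These probabilities are summable. By Fubini's theorem, the conclusions hold whp for almost every fixed choice of signs.

**Step 1: Growth of polynomials between design points.** Fix an interval $W\subseteq\mathcal I$ and $c_0>0$. We show that there is $\gamma<\infty$ such that whp, for all $i$ and all $q$ of degree at most $c_0(n\log n)^{1/2}$,
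$$\|q\|_W^2\le n^\gamma\sum_{j\ne i,\ X_j\in W}q(X_j)^2. \tag{C.1}$$
Moreover, $\gamma=0.1$ is admissible when $W=\mathcal I$ and $c_0$ is small.

For $\alpha>0$, put $k=\lceil\alpha\log n\rceil$ and $b_0=(4+12\alpha)\log n/(nf_-)$. Divide $W$ into equal blocks of length $b\in[b_0,2b_0]$, and each block into $6k$ equal cells. The probability that some block has $3k$ empty cells is at most $n2^{6k}\exp(-nf_-b_0/2)\to0$. So whp, even after any one deletion, each block contains $k$ design points with mutual distances at least $b/(6k)$.

Interpolate $q$ at these points, in a block where $|q|$ attains $\|q\|_W$. On that block the absolute values of the Lagrange basis polynomials sum to at most
$$\sum_{l=1}^k\frac{(6k)^{k-1}}{(l-1)!\,(k-l)!}\le(12e)^k.$$
By (A.1), the interpolation remainder is at most
$$\|q^{(k)}\|_W\frac{b^k}{k!}\le\|q\|_W\Big\{\frac{4e^2c_0^2(4+12\alpha)}{f_-|W|\alpha^2}\Big\}^k.$$
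The quantity in braces is at most $\frac12$ if $\alpha$ is large, or if $\alpha=0.01$ and $c_0$ is small. Since $(12e)^2<e^7$, (C.1) follows with $\gamma=7\alpha$.

**Step 2: A global polynomial does well.** We show that, for small $\delta$, whp
$$n\,\mathrm{ASE}(\infty,N-1)\le CN,\qquad\Delta(\infty,N-1)\le CN. \tag{C.2}$$

Substitute $x=\sin^2(\vartheta/2)$. On the support of $g_j$ we have $|dx/d\vartheta|\le(2\delta)^{1/2}$, and the higher derivatives of $x$ are bounded. Also $2^j\le(2^j\delta^{1/2})^2$. The chain rule therefore bounds the $r$th derivative of $g_j$ with respect to $\vartheta$ by $C_r\omega_j(2^j\delta^{1/2})^r$. By Jackson's theorem with a large fixed $r$, $g$ is approximated by a trigonometric polynomial of degree at most $N/2$ with error at most
$$C\sum_j\omega_j\min\{1,(2^j\delta^{1/2}/N)^r\}\le C\omega(\delta^{1/2}/N).$$

Now multiply the $k$th Fourier coefficient of $g\{\sin^2(\vartheta/2)\}$ by $\tau(k/N)$, where $\tau$ is smooth, even, supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. The result is a polynomial $q(x)$ of degree less than $N$. The operation preserves trigonometric polynomials of degree at most $N/2$. It is convolution with a kernel bounded on $[-\pi,\pi]$ by $C_rN(1+N|\vartheta|)^{-r}$, for every $r$. Hence $\|g-q\|_{\mathcal I}\le C\omega(\delta^{1/2}/N)$, and $\|g-q\|_{[3\delta,1]}=o(n^{-1})$. Consequently
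$$B\le Cn\delta\,\omega(\delta^{1/2}/N)^2+1\le CN.$$
By (A.12) and (A.13), this proves (C.2), except for the last sum in (A.13) when $\beta=\frac12$ or (3.2) holds.

In those two cases (C.1) gives $\max_i\Lambda_i\le n^{0.1}$ for small $\delta$. Let $\Psi_j$ be the matrix with entries $\psi(2^jX_i-k)$, for $k$ as in (3.1). Its columns have disjoint supports, so $\|\Psi_j\|^2\le Cn(2^{-j}+\ell)$. Split $(Y-SY)_i$ into three parts, recalling that each row of $I-S$ has norm at most 1.

- The errors contribute $\tilde O(1)$, by (A.2).
- Levels with $2^j\le n^{0.45}$ contribute $o(1)$. By the derivative bound above, their sum is uniformly within $n^{-2}$ of a polynomial of degree less than $N$.
- The remaining levels contribute a linear form in the signs. Its squared coefficients sum to at most $Cn^{0.55}\sum_{2^j>n^{0.45}}\omega_j^2=\tilde O(n^{0.1})$, so it is $\tilde O(n^{0.05})$.

As $n-|G|=\tilde O(1)$, the last sum in (A.13) is $\tilde O(n^{0.3})=o(N)$. This proves (C.2).

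**Step 3: Only high degrees can compete.** Fix $C_*\ge1$. We show that, if $\delta$ is small enough, there is $c_*=c_*(\delta)>0$ such that whp, on all of $\mathcal S$ and for both versions of $\mathbf e$,
$$\|\mathbf e\|^2+D\le C_*N\quad\Longrightarrow\quad m\ge c_*N. \tag{C.3}$$

For a constant $\alpha\in(0,\frac12)$, choose $j$ with $\alpha N\delta^{-1/2}\le2^j<2\alpha N\delta^{-1/2}$. Put $\Psi=\Psi_j$, $L=2^j\delta$ and $\nu=n2^{-j}$, and let $\xi$ be the vector of the $L$ signs at level $j$. Then
$$\|\Psi\|^2\le C\nu,\qquad\|\Psi\xi\|^2=\|\Psi\|_F^2\asymp\nu L,\qquad\omega_j^2\nu L=n\delta\omega_j^2\ge N/(8\alpha).$$
The set $Z=\{i:X_i\in[\delta,2\delta]\}$ is contained in $G$. Let $A_Z$ and $\mathbf e_Z$ be obtained by setting the rows outside $Z$ to zero. On $[\delta,2\delta]$ we have $\lambda\ge\min(H,\delta)/m$, so (A.4) gives
$$\|A_Z\|_F^2\le C(m+\delta D). \tag{C.4}$$

Write $\mathbf e_Z=u+\omega_j(\Psi-A_Z\Psi)\xi$, where $u$ is independent of $\xi$. Suppose that $\|A_Z\|_F^2\le c_1L$. For a small constant $c_1$, not depending on $\alpha$ or $\delta$,
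$$|\operatorname{tr}(\Psi^{\rm T}A_Z\Psi)|\le\|\Psi\|_F\|\Psi\|\,\|A_Z\|_F\le\tfrac12\|\Psi\|_F^2.$$
By (A.2), $\xi^{\rm T}\Psi^{\rm T}A_Z\Psi\xi$ differs from this trace by $\tilde O(\nu L^{1/2})$. Also $\|u\|\le\|\mathbf e\|+\tilde O\{\omega_j(\nu L)^{1/2}\}$, and so $u^{\rm T}\Psi\xi=\tilde O(\nu^{1/2}\|\mathbf e\|+\omega_j\nu L^{1/2})$. Thus
$$C(\nu L)^{1/2}\|\mathbf e\|\ge\mathbf e_Z^{\rm T}\Psi\xi\ge c\,\omega_j\nu L-\tilde O(\nu^{1/2}\|\mathbf e\|+\omega_j\nu L^{1/2}).$$
Since $L$ exceeds a positive power of $n$, we obtain $\|\mathbf e\|^2\ge c\,\omega_j^2\nu L\ge cN/\alpha$, with $c$ independent of $\alpha$ and $\delta$.

Choose $\alpha$ so that $c/\alpha>C_*$. The hypothesis of (C.3) then forces $\|A_Z\|_F^2>c_1L$. By (C.4),
$$c_1\alpha\delta^{1/2}N\le c_1L\le C(m+\delta C_*N).$$
For small $\delta$ the term in $\delta C_*N$ is absorbed on the left, and (C.3) follows.

By (A.11) and (C.2), the cross-validated pair satisfies the hypothesis of (C.3), with $C_*$ independent of $\delta$. By (A.8) and (C.2), so does every pair in Theorem 3.3(b), for the full version and with $C_*=CM$. Fix $\delta$ accordingly, and fix the signs. Constants may now depend on $\delta$. With $p_0=\lfloor c_*N/2\rfloor$, whp all these pairs satisfy
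$$p_0\le p\le C_*N,\qquad H\ge c_*/C_*. \tag{C.5}$$
This proves the assertions about $\hat p$ and $\hat H$. Together with (B.3), it also proves Theorem 3.2(c).

**Step 4: Invariance, and the proof of Theorem 3.2(b).** Condition on the design. Let $Q$ be the least squares polynomial of degree $p_0$ fitted to the errors, and put $Y_i^\circ=Y_i-Q(X_i)$. The errors are normal, so $Q$ is independent of $Y^\circ$.

For $p\ge p_0$, both $\hat g_{h,p}$ and the delete-one fits reproduce $Q$. Hence $\mathrm{CV}(h,p)$ and $\hat g_{h,p}-Q$ depend only on $Y^\circ$. Let $\tilde g$ be the estimator selected by cross-validation among pairs in $\mathcal S$ with $p\ge p_0$. Then
$$\tilde g-Q\ \text{ is conditionally independent of }Q,\qquad P(\tilde g=\hat g_{\rm CV})\to1. \tag{C.6}$$

The variable $Q(1)$ is conditionally normal, with variance $\sigma^2V$ say. Put $U_i=1-X_i$. By reproduction and the Cauchy–Schwarz inequality, $V\ge q(0)^2/\sum_iq(U_i)^2$ for every $q$ of degree at most $p_0$. Take $q(u)=\chi_L(u^{1/2})^2$, where $L$ is whichever of $p_0$ and $p_0+1$ is odd. By (A.9), $E\sum_iq(U_i)^2\le2f_+n/L^2$. Thus $1/V=O_p(n/N^2)$, which in the setting of Theorem 3.2 is $O_p(\rho_n^{-2})$. By (C.6),
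$$P\{|\tilde g(1)-g(1)|\le t\rho_n\mid X_1,\dots,X_n\}\le t\rho_n/(\sigma V^{1/2}).$$
Theorem 3.2(b) follows.

**Step 5: Polynomially large variance.** From here on (3.2) holds, so $p_0\asymp(n\log n)^{1/2}$. We use polynomials that vanish at the design points nearest the boundary, a device found in Coppersmith & Rivlin (1992) and Adcock, Platte & Shadrin (2019).

For a new constant $\alpha>0$, put $z=\alpha\log n/n$ and $k=\lceil2f_+nz\rceil$. Let $L$ be the largest odd integer not exceeding $p_0/(2k)$. Then $L^2z\sim p_0^2/(16f_+^2\alpha n\log n)$. Fix $\alpha$ so small that $e\le L^2z=O(1)$. Define
$$q(u)=\chi_L(u^{1/2})^{4k}\prod_{i:U_i\le z}(1-u/U_i).$$
Both $\#\{i:U_i\le z\}$ and $\sum_{U_i\le z}\log(z/U_i)$ have mean at most $k/2$ and variance at most $k$. So whp both are at most $k$. Then $\deg q\le p_0-k$, and (A.9) gives
$$|q(u)|\le(L^2u)^{-2k}(u/z)^ke^k\le e^{-k}(z/u)^k,\qquad z<u\le1. \tag{C.7}$$

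Fix an integer $r\ge1$, and put $u_l=l/\{n(\log n)^2\}$ for $0\le l<r$. Whp $\min U_i\ge n^{-1}(\log n)^{-1/2}$. By (A.1), $|\chi_L(u^{1/2})-1|\le L^2u$. It follows that $q(u_l)=1+o(1)$.

Let $q_l$ be the product of $q/q(u_l)$ and the Lagrange basis polynomial for $u_l$ among $u_0,\dots,u_{r-1}$. Then $\deg q_l\le p_0$, and $q_l$ vanishes at every $U_i\le z$. By (C.7), $|q_l(u)|=\tilde O(e^{-k}z/u)$ for $u>z$. Since $E\sum_{U_i>z}(z/U_i)^2\le k$, whp $\sum_iq_l(U_i)^2=\tilde O(e^{-2k})$.

For any unit vector $(t_l)$, the polynomial $P=\sum_lt_lq_l$ therefore satisfies $\sum_lt_lP(u_l)=1$ and $\sum_iP(U_i)^2\le e^{-k}$. As in Step 4, the conditional variance of $\sum_lt_lQ(1-u_l)$ is at least $\sigma^2e^k$. So the normal vector $(Q(1-u_l))_{l<r}$ has conditional density at most $(2\pi\sigma^2e^k)^{-r/2}$.

Put $\kappa_2=f_+\alpha/2$, which does not depend on $r$ and satisfies $e^k\ge n^{4\kappa_2}$. We have shown that, on a design event of probability tending to one,
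$$\sup_{y\in\mathbb R^r}P\Big\{\max_{l<r}|Q(1-u_l)-y_l|\le n^{\kappa_2}\ \Big|\ X_1,\dots,X_n\Big\}\le C_rn^{-r\kappa_2}. \tag{C.8}$$
Taking $r=1$ and using (C.6) proves Theorem 3.3(a).

**Step 6: All competitive pairs at once.** Consider the pairs satisfying (C.5). For these, the intervals $W$ in (A.5) at the points $1-u_l$ all contain one fixed interval with right end point 1. By (A.5) and (C.1), whp $\Lambda(1-u_l)\le Cn^\gamma$ for all these pairs and all $l<r$, where $\gamma$ does not depend on $r$.

Apply (A.3) to $\sum_l\Lambda(1-u_l)$, separately for each $p$. This yields at most $n^{\gamma+4}$ of these pairs, determined by the design, whose weight vectors at the $r$ points approximate those of all the others to within $n^{-1}$. As $\|Y\|=\tilde O(n^{1/2})$, the fitted values are approximated to within 1.

For each pair in this net, $\hat g_{h,p}-Q$ is conditionally independent of $Q$. Choose $r$ with $r\kappa_2>\gamma+4$. By (C.8) and a union bound, whp every pair satisfying (C.5) has
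$$\max_{l<r}|\hat g_{h,p}(1-u_l)|\ge n^{\kappa_2}-1.$$
All the points $1-u_l$ lie in $[1-n^{-1},1]$. This proves Theorem 3.3(b), with $\kappa=\kappa_2/2$. ∎
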